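\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Rc}{\mathcal R}
\newcommand{\1}{\mathbf 1}
\newcommand{\bD}{\bar\Delta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{\Large\bf Long-Run Impulse Control with Delays and Stationary Random Coefficients: a Resonance Criterion for Finitely Many Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
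\maketitle

\begin{abstract}
We consider long-run average impulse control with finitely many modes, at most one pending order and order-dependent execution delays. The rewards are bounded stationary processes adapted to a general filtration, with no Markov or mixing property. For an aperiodic ergodic environment and a finite set of delays, we prove that the ergodic system of reflected backward equations has a bounded stationary solution for all data if and only if the delays are commensurable and the time shift by their greatest common divisor is ergodic. The same condition characterizes, for all data, the convergence of the vanishing discount method, and the property that lengthening the delays by $\eps$ costs $o(\sqrt\eps)$. In the two-sided Brownian filtration these properties therefore hold for the delays $1$ and $2$, and fail for suitable data when the delays are $1$ and $\sqrt2$.
\end{abstract}

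\section{Introduction}

In impulse control, a decision maker acts on a random system at a sequence of stopping times and pays a cost for each action (see Bensoussan and Lions \cite{BL}). In inventory management, power generation or trading, an action takes effect only after a delay, during which it is often impossible to launch another one. The delay may depend on the action, as when starting a plant takes longer than stopping it.

For Markovian dynamics, execution delays are treated by dynamic programming in \cite{BS,BE,BP,OS}. Djehiche, Hamad\`ene, Hdhiri and Zaatra \cite{DHHZ}, following the approach of \cite{DHH}, solve the discounted infinite horizon problem with one delay and random coefficients by means of reflected backward stochastic differential equations (BSDEs). Variants are given in \cite{DH,HH}. The central step in \cite{DHHZ} is the continuity of the value process. A jump at time $T$ forces jumps at $T+\Delta,T+2\Delta,\dots$, and the discount factor makes such a chain impossible.

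In this work we ask what remains of that theory when the discount is removed. Long-run impulse control, ergodic switching and ergodic BSDEs are studied in Markovian settings in \cite{PS,BCP,FHT}. Beyond the Markovian case, Lin, Lise and Touzi \cite{LLT} treat dissipative path-dependent dynamics, while Guatteri and Masiero \cite{GM} and Lin and Touzi \cite{LT} treat linear-quadratic problems with random coefficients. None of these works has an execution delay. The convergence of the whole family of normalized discounted values goes back to Blackwell \cite{Bl} for finite Markov decision problems. It was proved by Davini, Fathi, Iturriaga and Zavidovique \cite{DFIZ} for convex coercive Hamilton--Jacobi equations, and extended to systems in \cite{DZ}. Ziliotto's counterexample \cite{Zi} has a nonconvex Hamiltonian. Our problem has a single controller and bounded relative values, so one might expect convergence here too.

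Our main contribution is to show that the answer depends on the arithmetic of the delays, and to determine it exactly. We consider finitely many communicating modes and bounded rewards which are stationary under an ergodic flow $(\theta_t)$. Call a finite set $D$ of delays \emph{non-resonant} if it generates a discrete group $d\Z$ and the map $\theta_d$ is ergodic. We prove that, in this case, every problem with delays in $D$ has the following properties.
\begin{enumerate}[i)]
\item The ergodic system of reflected BSDEs has a bounded stationary solution, which yields an optimal strategy.
\item The discounted value has the expansion $\lambda/r+b+o(1)$ as $r\downarrow0$, where $\lambda$ is the optimal gain, and the relative value processes converge.
\item Adding $\eps$ to the delays lowers $\lambda$ by $o(\sqrt\eps)$.
\end{enumerate}
Conversely, if the flow is aperiodic and $D$ is resonant, each of these properties fails for some problem with delays in $D$ (Theorem \ref{main}). Thus no mixing assumption on the underlying noise can rescue the theory for incommensurable delays. The additive model of \cite{DHHZ} is covered when the impulses are integer vectors and the reward is stationary in time and periodic in the state (Remark \ref{additive}). We do not treat unbounded state spaces or risk-sensitive criteria.

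The idea is as follows. Without discount, a chain of jumps of the value may go on forever, and such chains then form a stationary pattern with steps in $D$. When the steps are commensurable, the ergodic theorem for $\theta_d$ rules this out. We use this to show that weak limits of the discounted values are continuous in the remaining delay. A resolvent inequality then turns weak convergence along a sequence into strong convergence of the whole family. When the steps are incommensurable, such a pattern can be extracted from any aperiodic noise. Without adaptedness this is Rudolph's two-step coding theorem \cite{Ru}, and we prove an adapted version of it. The counterexamples are built on this pattern.

Section 2 introduces the environment, and Section 3 the control problem. In Section 4 we obtain estimates for the discounted problem which are uniform in the discount. Section 5 solves the long-run problem in the non-resonant case, and Section 6 deals with the sensitivity to the delays. In Section 7 we treat the resonant case and complete the characterization. The appendix collects facts on Snell envelopes and constructs adapted markers.

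\section{Preliminary results}

\begin{Definition}
An \emph{environment} is a Lebesgue probability space $(\Omega,\Fc,\P)$ with an ergodic, measurable, measure-preserving flow $(\theta_t)_{t\in\R}$ and a complete $\sigma$-algebra $\Fc_0$, such that the $\sigma$-algebras $\Fc_t:=\theta_t^{-1}\Fc_0$ increase and generate $\Fc$. It is \emph{aperiodic} if almost no orbit is periodic.
\end{Definition}

The flow acts continuously on $L^2$, so the filtration is right-continuous. The \emph{Brownian environment} is the two-sided Wiener space with the shift of increments, where $\Fc_t$ is generated by the increments before $t$. It is mixing and aperiodic.

We write $\E_\sigma$ for $\E[\,\cdot\,|\Fc_\sigma]$, and $g_t:=g\circ\theta_t$ for a random variable $g$. A process $(Y_t)_{t\ge0}$ is \emph{stationary} if $Y_{s+\cdot}$ and $Y\circ\theta_s$ are indistinguishable for each $s\ge0$. A c\`adl\`ag adapted process, of class (D) on bounded intervals, is \emph{regular} if $\E Y_{\sigma_n}\to\E Y_\sigma$ whenever stopping times $\sigma_n$ increase to a bounded $\sigma$. For an increasing process $K$ we set $K(s,t]:=K_t-K_s$.

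For $g\in L^1(\Fc_0)$ and $r>0$, let
\[
\Rc_rg:=\E_0\int_0^\infty e^{-rt}g_t\,dt .
\]
The resolvent identity and the mean ergodic theorem give
\begin{equation}\label{res}
\Rc_r-\Rc_1=(1-r)\Rc_r\Rc_1,\qquad r\Rc_rg\to\E g\ \text{ in }L^1\text{ as }r\downarrow0 .
\end{equation}
We will also use the following form of P\'olya's lemma.

\begin{Lemma}\label{polya}
Let $k_n$ and $k$ be random continuous non-decreasing functions on $[0,T]$. If $k_n(t)\to k(t)$ in $L^1$ for all $t$ in a dense set containing $0$ and $T$, then $\E\sup|k_n-k|\to0$.
\end{Lemma}
\begin{proof}
For a finite partition with points in that set, $\sup|k_n-k|$ is at most the maximum of $|k_n-k|$ over the points plus the largest increment of $k$. Let $n\to\infty$ and then refine the partition.
\end{proof}

\section{Formulation of the long-run problem with delays}

Fix an environment and a non-empty finite set $D\subset(0,\infty)$, and put $\bD:=\max D$. A \emph{model with delays in $D$} consists of:
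\begin{enumerate}[i)]
\item a finite set $I$ of modes, with a bounded $\Fc_0$-measurable reward $h^i$ for each $i\in I$;
\item a non-empty finite set $U$ of orders, where $e\in U$ leads from the mode $e^-$ to the mode $e^+$, with delay $\Delta_e\in D$ and cost $\psi_e>0$.
\end{enumerate}
We always assume that each mode can be reached from each other one by a sequence of orders. The letter $C$ denotes constants which depend only on the model.

A \emph{strategy} from the mode $i$ is a sequence $\delta=(\tau_n,e_n)_{n\ge1}$ of stopping times $\tau_n\in[0,\infty]$ and $\Fc_{\tau_n}$-measurable orders, such that $e_1^-=i$, $e_{n+1}^-=e_n^+$ and $\tau_{n+1}\ge\tau_n+\Delta_{e_n}$. The current mode $X_t$ changes to $e_n^+$ at the execution time $\tau_n+\Delta_{e_n}$. The controller is \emph{free} outside the open intervals $(\tau_n,\tau_n+\Delta_{e_n})$. The cumulative reward is
\[
R_t=R^\delta_t:=\int_0^th_s^{X_s}\,ds-\sum_{n\ge1}\psi_{e_n}\1_{[\tau_n+\Delta_{e_n}\le t]} .
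\]
The discounted value and the optimal gain are
\[
V^i_r:=\sup_\delta\E\int_0^\infty e^{-rt}dR_t=\sup_\delta\E\int_0^\infty re^{-rt}R_t\,dt,
\qquad
\lambda:=\sup_\delta\liminf_{T\to\infty}\frac{\E R_T}T .
\]
We will see that $\lambda$ does not depend on $i$. We denote by $\lambda(\eps)$ the optimal gain when each $\Delta_e$ is replaced by $\Delta_e+\eps$.

\begin{Definition}\label{system}
Let $r\ge0$ and let $g$ be bounded and $\Fc_0$-measurable. A family $Y=(Y^i)_{i\in I}$ of bounded, stationary, adapted c\`adl\`ag processes \emph{solves $S_r(g)$} if there are martingales $M^i$ and continuous adapted non-decreasing processes $K^i$, null at $0$, such that for $0\le t\le T$,
\begin{equation}\label{rbsde}
\left\{\begin{aligned}
&Y^i_t=Y^i_T+\int_t^T(h^i_s-g_s-rY^i_s)\,ds+K^i(t,T]-(M^i_T-M^i_t),\\
&Y^i_t\ge O^i_t:=\max_{e^-=i}O^e_t,\qquad\int_0^\infty(Y^i_t-O^i_t)\,dK^i_t=0 .
\end{aligned}\right.
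\end{equation}
Here $O^e$ is the optional projection
\[
O^e_t:=\E_t\Big[\int_t^{t+\Delta_e}e^{-r(s-t)}(h^{e^-}_s-g_s)\,ds+e^{-r\Delta_e}\big(Y^{e^+}_{t+\Delta_e}-\psi_e\big)\Big].
\]
A solution of the \emph{ergodic system} is a pair $(Y,a)$, with $a$ bounded and $\Fc_0$-measurable, such that $Y$ solves $S_0(a)$.
\end{Definition}

As in \cite{LT}, the ergodic constant is replaced by a process, here $(a_t)$. In the Brownian environment $M^i$ is a stochastic integral and $Y^i$ is continuous, as in \cite{DHHZ}.

\begin{Definition}
The set $D$ is \emph{non-resonant} if it generates a discrete subgroup $d\Z$ of $\R$ and the map $\theta_d$ is ergodic. Otherwise it is \emph{resonant}.
\end{Definition}

The map $\theta_d$ is ergodic if and only if the flow has no eigenfrequency in $\frac{2\pi}d\Z\setminus\{0\}$. Hence all but countably many single delays are non-resonant. In a weakly mixing environment, non-resonance is the same as commensurability.

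\begin{Remark}\label{additive}
Consider the state $y+L_t+\sum_n\xi_n\1_{[\tau_n+\Delta\le t]}$ of \cite{DHHZ}, with impulses in a finite set $U\subset\Z^l$. Let $L$ be a Brownian motion with drift, or a fractional Brownian motion in its moving average representation, on the $l$-dimensional Brownian environment. Let the reward be $H(\theta_t\omega,x)$, where $H$ is bounded, $\Fc_0\otimes\mathcal B(\R^l)$-measurable and $m\Z^l$-periodic in $x$, with $m$ an integer. Take $y$ uniform on $\R^l/m\Z^l$ and known at time $0$.

This is a model whose modes form a subgroup of $(\Z/m\Z)^l$, over the flow $(\omega,y)\mapsto(\theta_t\omega,y+L_t(\omega))$. That flow is mixing. Indeed, test on characters of $y$ times functions of the increments on $[-s,s]$, and note that the conditional variance of $L_t$ given the increments on $[-s,s]\cup[t-s,t+s]$ tends to infinity. So every single delay $\Delta$ is non-resonant.
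\end{Remark}

\section{The discounted problem}

The \emph{state} $z_t$ of a strategy is the mode $X_t$ if no order is pending. It is the pair $(e,\rho)$ if the order $e$ is pending with remaining delay $\rho\in(0,\Delta_e]$. We allow strategies to start at time $0$ from any state, or at a bounded stopping time $\sigma$ from an $\Fc_\sigma$-measurable mode. Rewards are counted from the starting time.

A solution $Y$ of $S_r(g)$ has an \emph{extension} $G$ to all states, given by $G(i):=Y^i_0$ and
\begin{align}
G(e,\rho)&:=\E_0\Big[\int_0^\rho e^{-rs}(h^{e^-}_s-g_s)\,ds+e^{-r\rho}(Y^{e^+}_\rho-\psi_e)\Big]\notag\\
&\phantom{:}=Y_0^{e^+}-e^{-r\rho}\psi_e+\E_0\int_0^\rho e^{-rs}\big((h^{e^-}_s-h^{e^+}_s)\,ds-dK^{e^+}_s\big).\label{ext}
\end{align}
We compute the last term with a regular conditional probability, so that $G$ is continuous in $\rho$. We write $G_t(z):=G(z)\circ\theta_t$ and $\|G\|:=\sup_z|G(z)|$; the latter is a random variable.

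The \emph{greedy strategy} of $Y$, when free in mode $i$, waits until $Y^i=O^i$ and then places an order $e$ with $O^e=O^i$.

\begin{Lemma}\label{verif}
Let $Y$ solve $S_r(g)$. For any strategy from $(\sigma,i)$ and any constant $T\ge\sigma$,
\begin{equation}\label{ver}
\E_\sigma\Big[R_T-\int_\sigma^Tg_s\,ds+G_T(z_T)-r\int_\sigma^TG_s(z_s)\,ds\Big]\le Y^i_\sigma,
\end{equation}
with equality for the greedy strategy. The same holds from a state $z$ at time $0$, with $G(z)$ on the right. One may also replace $T$ by a bounded stopping time $\tau\ge\sigma$ at which the controller is free, and $G_T(z_T)$ by $Y_\tau^{X_\tau}$.
\end{Lemma}
\begin{proof}
Let $\Gamma_t:=Y_t^{X_t}$ when no order is pending. When $e$ is pending with execution time $\zeta$, let
\[
\Gamma_t:=\E_t\Big[\int_t^\zeta e^{-r(s-t)}(h_s^{e^-}-g_s)\,ds+e^{-r(\zeta-t)}(Y^{e^+}_\zeta-\psi_e)\Big].
\]
By stationarity and continuity in $\rho$, we have $\Gamma_t=G_t(z_t)$ a.s.\ for each $t$. Consider $\Gamma_t+R_t-\int_\sigma^t(g_s+r\Gamma_s)\,ds$. It is a martingale from the placement of an order to its execution. While the controller waits in mode $j$, its increments are $dM^j-dK^j$. When $e$ is placed, it decreases by $Y^{e^-}-O^e\ge0$. For the greedy strategy both decreasing terms vanish. Optional sampling gives the claims.
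\end{proof}

\begin{Proposition}\label{disc}
For $r>0$, the system $S_r(0)$ has a unique solution $Y^r$. Its extension satisfies
\[
G^r(z)=\esssup_\delta\E_0\int_0^\infty e^{-rt}dR_t
\]
over the strategies from $z$, and the greedy strategy is optimal. In particular $V^i_r=\E Y_0^{r,i}$.
\end{Proposition}
\begin{proof}
Families of bounded regular stationary processes form a Banach space for the supremum norm. For $Y$ in this space each $O^e$ is regular, since $\sigma+\Delta_e$ is a stopping time whenever $\sigma$ is. By Part (I) of the appendix,
\[
\Phi(Y)^i_t:=\esssup_{\tau\ge t}\E_t\Big[\int_t^\tau e^{-r(s-t)}h^i_s\,ds+e^{-r(\tau-t)}O^i_\tau\Big]
\]
belongs to the same space. The map $\Phi$ is a contraction of ratio $e^{-r\min D}$, and by Part (I) its fixed point solves $S_r(0)$. Integrating \eqref{ver} against $re^{-rT}dT$ gives the representation, hence also uniqueness.
\end{proof}

We denote by $K^{r,i}$ the associated increasing processes. Their increments are stationary, by uniqueness of the Doob--Meyer decomposition. Note that, for bounded $g$, the processes
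\begin{equation}\label{gauge}
Y^{r,i}_t-\E_t\int_t^\infty e^{-r(s-t)}g_s\,ds
\end{equation}
solve $S_r(g)$, with the same $K^{r,i}$ and with extension $G^r-\Rc_rg$. From now on all discount rates lie in $(0,1]$.

\begin{Proposition}\label{bounds}
There are $\Fc_0$-measurable random variables $a^r$ such that, with $u^r:=G^r-\Rc_ra^r$,
\[
|a^r|+\|u^r\|+r\|G^r\|\le C,\qquad|\E a^r-\lambda|\le Cr .
\]
Moreover $\E K^{r,i}(s,t]\le C(t-s)$, and for each $t$ the family $(K^{r,i}_t)_r$ is bounded in $L^2$.
\end{Proposition}
\begin{proof}
Since $|R_t|\le C(1+t)$, we have $r\|G^r\|\le C$. Write $Y=Y^r$. By Lemma \ref{verif}, if a strategy from $(t,i)$ is free at a stopping time $\tau\in[t,t+s]$, then
\begin{equation}\label{rough}
Y^i_t\ge\E_tY_\tau^{X_\tau}-C(1+s),\quad\text{and}\quad Y^i_t\le\E_tY_\tau^{X_\tau}+C(1+s)\ \text{ if it is greedy.}
\end{equation}

Let $m_r<\infty$ be the essential supremum of $Y^i_t-Y^j_t$ over $\omega,t,i,j$. Run the greedy strategy from $(t,i)$ until its first free time $\tau\ge t+|I|\bD$. There is an $\Fc_t$-measurable mode $k$ with $\P(X_\tau=k\,|\,\Fc_t)\ge1/|I|$. From $(t,j)$ one can go to $k$ and wait there until $\tau$. Hence
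\[
Y^i_t-Y^j_t\le C+\E_t[Y_\tau^{X_\tau}-Y^k_\tau]\le C+(1-1/|I|)m_r ,
\]
so $m_r\le C|I|$.

Next, waiting gives $Y^i_t\ge\E_tY^i_{t+s}-C(1+s)$. If $\tau\le t+s+\bD$ is the first free time of the greedy strategy after $t+s$, then
\[
Y^i_t\le\E_tY^i_\tau+m_r+C(1+s)\le\E_tY^i_{t+s}+C(1+s),
\]
where the last step uses waiting from $t+s$ to $\tau$. Thus $|Y^i_0-\E_0Y^j_s|\le C(1+s)$ for all $i,j,s$.

Fix a mode $j$, and put $y:=Y^j_0$ and $a^r:=y-(1-r)\Rc_1y$. By \eqref{res}, $\Rc_ra^r=\Rc_1y$. The preceding estimate gives $|Y_0^i-\Rc_1y|\le C$. This bounds $a^r$ and $u^r(i)$, and then $\|u^r\|$ by the definition of the extension.

Apply Lemma \ref{verif} to \eqref{gauge}, with rate $p$ and $g=a^p$. For every strategy from $z$,
\begin{equation}\label{key}
\E_0\Big[R_T-\int_0^Ta^p_s\,ds+u^p_T(z_T)-p\int_0^Tu_s^p(z_s)\,ds\Big]\le u^p(z),
\end{equation}
with equality for the greedy one. Taking expectations and dividing by $T$ gives $|\lambda-\E a^p|\le Cp$, whatever the initial mode.

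Finally, stationarity in \eqref{rbsde} gives $\E K^{r,i}(s,t]=(t-s)\E[h^i-rY^i_0]\le C(t-s)$. The equation $S_r(a^r)$ gives $\E_\sigma K^{r,i}(\sigma,t]\le C(1+t)$ for $\sigma\le t$. The $L^2$ bound follows from the energy inequality (Part (I)-iv)).
\end{proof}

\section{The long-run problem in the non-resonant case}

Proposition \ref{bounds} gives only weak compactness in $\omega$, and no modulus of continuity in the remaining delay. We begin with a quantitative form of the propagation of jumps used in \cite[Section 6]{DHHZ}.

\begin{Lemma}\label{propag}
Suppose that $D\subset d\Z$ and $\bD=md$. For $0<\eps\le\min D$, any bounded stopping time $\sigma$ and any $N\ge1$,
\begin{equation}\label{chain}
\E K^{r,i}(\sigma,\sigma+\eps]\le CN\eps+\frac1N\,\E\sum_{l=1}^{Nm}\sum_{j\in I}K^{r,j}(\sigma+ld,\sigma+ld+\eps].
\end{equation}
\end{Lemma}
\begin{proof}
We drop the index $r$ and allow $i$ to be $\Fc_\sigma$-measurable. By \eqref{rbsde}, for bounded stopping times $\alpha\le\alpha'\le\alpha+\eps$,
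\begin{equation}\label{YK}
\big|\E_\alpha[Y^j_\alpha-Y^j_{\alpha'}]-\E_\alpha K^j(\alpha,\alpha']\big|\le C\eps .
\end{equation}
Put $\sigma':=\sigma+\eps$, and let $\tau$ be the first time $t\ge\sigma$ with $Y^i_t=O^i_t$. Then $K^i(\sigma,\tau\wedge\sigma']=0$. On $[\tau<\sigma']$ let $e$ be the greedy order at $\tau$, and elsewhere let $e$ be a fixed order from $i$. On $[\tau<\sigma']$ we have $Y^i_\tau=O^e_\tau$ and $Y^i_{\sigma'}\ge O^e_{\sigma'}$. Therefore
\[
\E_\tau[Y^i_\tau-Y^i_{\sigma'}]\le C\eps+e^{-r\Delta_e}\E_\tau\big[Y^{e^+}_{\tau+\Delta_e}-Y^{e^+}_{\sigma'+\Delta_e}\big].
\]
Using \eqref{YK} on both sides, we obtain
\[
\E K^i(\sigma,\sigma+\eps]\le C\eps+\E K^{e^+}(\sigma_1,\sigma_1+\eps],\qquad\sigma_1:=\sigma+\Delta_e .
\]
Since $e$ is $\Fc_{\sigma+\eps}$-measurable and $\Delta_e\ge\eps$, the time $\sigma_1$ is a stopping time and $e^+$ is $\Fc_{\sigma_1}$-measurable. So we can iterate. This gives modes $i_n$ and times $\sigma_1<\dots<\sigma_N$ in $\sigma+\{d,\dots,Nmd\}$ with
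\[
\E K^i(\sigma,\sigma+\eps]\le Cn\eps+\E K^{i_n}(\sigma_n,\sigma_n+\eps].
\]
It remains to average over $n\le N$.
\end{proof}

Inequality \eqref{chain} is linear in $K$, so it passes to convex combinations. Combining weak limits with convexity is a familiar device in stochastic homogenization; see \cite{LS}.

\begin{Proposition}\label{cont}
Let $D$ be non-resonant and let $p_k\downarrow0$. There are finitely supported probability weights $\alpha^n$ on $\{p_k:k\ge n\}$, a bounded random variable $a$ and a bounded random function $u$, both $\Fc_0$-measurable, such that $u$ is continuous in $\rho$ and
\[
\E\Big|\sum_p\alpha^n_pa^p-a\Big|\to0,\qquad\E\|\bar u^n-u\|\to0,\quad\text{where }\bar u^n:=\sum_p\alpha^n_pu^p .
\]
\end{Proposition}
\begin{proof}
Let $\mathbb D:=d\,\mathbb Q_+$. The countably many sequences $a^{p_k}$, $u^{p_k}(i)$ and $K^{p_k,i}_q$, $q\in\mathbb D$, are bounded in $L^2$. Apply weak compactness and Mazur's lemma in a weighted $\ell^2$-sum of copies of $L^2$. We obtain weights $\alpha^n$ for which all the averages converge in $L^2$, to limits $a$, $u(i)$ and $\bar K^i_q$.

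Each $\bar K^i$ is non-decreasing on $\mathbb D$. For intervals $J$ with endpoints in $\mathbb D$,
\[
\bar K^i(J+d)=\bar K^i(J)\circ\theta_d,\qquad\E\bar K^i(J)\le C|J| .
\]
Also, \eqref{chain} holds for $\bar K$ when $\eps\in\mathbb D$ and $\sigma$ is $\Fc_0$-measurable with finitely many values in $\mathbb D$.

Let $\mathcal P_n$ be the partition of $(0,\bD]$ into $2^n$ equal intervals. Fix $n_0$, take $n\ge n_0$ large, and let $\sigma$ be the left endpoint of an interval $J\in\mathcal P_n$ which maximizes $\E_0\bar K^i(J)$. This interval lies in an interval of $\mathcal P_{n_0}$. So \eqref{chain} yields
\[
\E\max_{J\in\mathcal P_n}\E_0\bar K^i(J)\le CN2^{-n}+\E\max_{J\in\mathcal P_{n_0}}\frac1N\sum_{l=1}^{Nm}\sum_j\bar K^j(J)\circ\theta_{ld} .
\]
Let $n\to\infty$ and then $N\to\infty$. Since $\theta_d$ is ergodic, the last term has a limit which is at most $C2^{-n_0}$. As $n_0$ is arbitrary, the left-hand side tends to $0$. The maxima decrease in $n$, so they tend to $0$ almost surely.

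Hence $q\mapsto\E_0\bar K^i_q$ extends to a continuous function $k^i$ on $[0,\bD]$. By Lemma \ref{polya}, the averages of $\rho\mapsto\E_0K^{p,i}_\rho$ converge to $k^i$ in the norm $\E\sup|\cdot|$. Now \eqref{ext} reads
\begin{equation}\label{ext2}
u^p(e,\rho)=u^p(e^+)-\psi_e+\E_0\int_0^\rho(h_s^{e^-}-h_s^{e^+})\,ds-\E_0K^{p,e^+}_\rho+O(p),
\end{equation}
uniformly in $\omega$ and $\rho$. The claim follows, with $u(e,\rho)$ defined by the same formula from $u(e^+)$ and $k^{e^+}$.
\end{proof}

We can now solve the long-run problem.

\begin{Theorem}\label{positive}
Let $D$ be non-resonant. For every model with delays in $D$, the ergodic system has a solution $(Y,a)$ such that $\E a=\lambda$ and, as $r\downarrow0$,
\begin{equation}\label{limit}
W^{r,i}_t:=Y^{r,i}_t-\E_t\int_t^\infty e^{-r(s-t)}a_s\,ds\longrightarrow Y^i_t
\end{equation}
in $L^1$ for each $t$, and locally uniformly in probability. In particular
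\[
V^i_r=\frac\lambda r+\E Y^i_0+o(1),\qquad Y^{r,i}-Y^{r,j}\to Y^i-Y^j .
\]
The greedy strategy $\delta^*$ of $Y$ attains $\lambda$, and $\E R^\delta_T\le\E R_T^{\delta^*}+C$ for all $\delta$ and $T$.
\end{Theorem}
\begin{proof}
The numbers $b_p:=(\E a^p-\lambda)/p$ are bounded. Take any sequence $p_k\downarrow0$ along which they converge, say to $b$, and apply Proposition \ref{cont}. Then $\E a=\lambda$. Let $W^r(z):=G^r(z)-\Rc_ra$.

\medskip\noindent\underline{Step 1}: for each $z$, $(W^r(z)-u(z)-b)^+\to0$ in $L^1$ as $r\downarrow0$.

Fix $r$, and let $(z_t)$ be the state of the greedy strategy of $Y^r$ from $z$. For a random function $v$ put
\[
\langle v\rangle:=\E_0\int_0^\infty re^{-rt}v_t(z_t)\,dt,\qquad\text{so that}\quad|\langle v\rangle|\le r\Rc_r\|v\| .
\]
Integrate \eqref{key} against $re^{-rT}dT$. For every $p$,
\begin{equation}\label{resolvent}
W^r(z)-\Rc_r(a^p-a)+\Big(1-\frac pr\Big)\langle u^p\rangle\le u^p(z).
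\end{equation}
We use this inequality twice. First we average it with the weights $\alpha^n$ and let $n\to\infty$, which gives
\begin{equation}\label{first}
W^r(z)+\langle u\rangle\le u(z).
\end{equation}
Second, we multiply it by $r/p$ and average with $\alpha^n$, for a fixed $n$. Setting
\[
s_n:=\sum_p\frac{\alpha^n_p}p,\qquad\beta_n:=\sum_p\alpha^n_p\frac{a^p-a}p ,
\]
and using $\|u^p\|\le C$, we get
\begin{equation}\label{second}
\langle\bar u^n\rangle\ge rs_n(W^r(z)-C)-r\Rc_r\beta_n .
\end{equation}
Combining \eqref{first} and \eqref{second},
\[
(1+rs_n)W^r(z)\le u(z)+Crs_n+r\Rc_r\big(\beta_n+\|\bar u^n-u\|\big).
\]
For fixed $n$ the right-hand side is bounded. By \eqref{res}, it converges in $L^1$, as $r\downarrow0$, to $u(z)+\sum_p\alpha^n_pb_p+\E\|\bar u^n-u\|$. Letting $n\to\infty$ proves the claim.

\medskip\noindent\underline{Step 2}: $\E\|W^r-u-b\|\to0$.

Fix $z$ and put
\[
\varphi(r):=\E W^r(z)=\E G^r(z)-\lambda/r=\E u^r(z)+b_r .
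\]
This function does not depend on the sequence $(p_k)$. By Step 1,
\[
\limsup_{r\downarrow0}\varphi(r)\le\E u(z)+b=\lim_n\sum_p\alpha^n_p\varphi(p).
\]
Applying this to a sequence along which $\varphi$ tends to its lower limit, we see that $\varphi$ has a limit at $0$. Return now to the original sequence. The limit of $\varphi$ must equal $\E u(z)+b$. Together with Step 1, this gives $W^r(z)\to u(z)+b$ in $L^1$ for every $z$.

Since $W^r-u^r$ does not depend on $z$, \eqref{ext2} shows that $\E_0K_\rho^{r,e^+}\to k^{e^+}(\rho)$ in $L^1$ for each $\rho\in[0,\Delta_e]$. Lemma \ref{polya} makes this convergence uniform, which proves the claim.

\medskip\noindent\underline{Step 3}: the limit solves the ergodic system.

The processes $W^{r,i}$ solve $S_r(a)$. Apply \eqref{ver} with two rates $r$ and $p$ to each of the two greedy strategies. For every stopping time $\sigma\le T$ we obtain
\[
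|W^{r,i}_\sigma-W^{p,i}_\sigma|\le\E_\sigma\Big[\|W^r-W^p\|\circ\theta_T+\int_0^T\big(r\|W^r\|+p\|W^p\|\big)\circ\theta_s\,ds\Big].
\]
By Step 2, the bracket tends to $0$ in $L^1$ as $r,p\downarrow0$. By Doob's inequality, $W^{r,i}$ converges locally uniformly in probability to a stationary adapted c\`adl\`ag process $Y^i$. The convergence also holds in each norm $\sup_{\sigma\le T}\E|\cdot_\sigma|$. Hence $Y^i$ is regular, and the obstacles converge in these norms to the obstacles $O^i$ of $S_0(a)$. Since $Y^i_0=u(i)+b$, the process $Y^i$ is bounded.

On $[0,T]$, the process $W^{r,i}_t+\int_0^t(h^i_s-a_s-rW^{r,i}_s)\,ds$ is the Snell envelope of the process obtained from it by replacing the first term by its obstacle for $t<T$. By Part (I)-iii), this identity passes to the limit. The limiting envelope is regular, so its increasing process $K^i$ is continuous. By Part (I)-ii), $K^i$ is carried by $[Y^i=O^i]$. Thus $(Y,a)$ solves the ergodic system.

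The assertions on $\delta^*$ follow from Lemma \ref{verif} with $r=0$.
\end{proof}

\section{Sensitivity to the delays}

The continuity of the processes $K^i$ has a consequence for the optimal gain itself. No assumption on $D$ is made in this section.

\begin{Proposition}\label{sens}
If the ergodic system of a model has a solution, then $0\le\lambda-\lambda(\eps)=o(\sqrt\eps)$ as $\eps\downarrow0$.
\end{Proposition}
\begin{proof}
A strategy for the longer delays can be reproduced by placing each order $\eps$ later. Hence $\lambda(\eps)\le\lambda$.

Let $(Y,a)$ be a solution. By Lemma \ref{verif}, $\E a=\lambda$. By continuity and dominated convergence,
\[
m(\eta):=\E\sum_j\sup_{0\le t\le\bD}K^j(t,t+\eta]\to0\quad\text{as }\eta\downarrow0 .
\]
Let $T>2\bD$ and $n_T:=1+T/\min D$, and suppose that $\eta:=n_T\eps\le\bD$. We construct a strategy for the longer delays, which is free at stopping times $\sigma_k\in[kT,kT+2\bD]$, with $\sigma_0=0$.

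From $(\sigma_k,X_{\sigma_k})$, simulate the greedy strategy of $Y$, with the original delays, until its first free time $\sigma'\ge(k+1)T$. It places at most $n_T$ orders $(\tau_n,e_n)$ before $(k+1)T$, and ends in some mode $j$. In the real system, place $e_n$ at time $\tau_n+(n-1)\eps$, and put $\sigma_{k+1}:=\sigma'+\eta$. This is admissible, and $e_n$ is executed $n\eps$ later than in the simulation.

Let the simulation wait in $j$ on $[\sigma',\sigma_{k+1}]$. The two systems pay the same costs, and their modes differ during a time at most $n_T^2\eps$. By Lemma \ref{verif} and \eqref{rbsde},
\[
\E\Big[R_{\sigma_{k+1}}-R_{\sigma_k}-\int_{\sigma_k}^{\sigma_{k+1}}a_s\,ds+Y^{X_{\sigma_{k+1}}}_{\sigma_{k+1}}-Y^{X_{\sigma_k}}_{\sigma_k}\Big]\ge-CT^2\eps-\E K^j(\sigma',\sigma'+\eta].
\]
The last expectation is at most $m(\eta)$, by stationarity. Summing over $k$ gives
\[
\lambda-\lambda(\eps)\le CT\eps+m(CT\eps)/T .
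\]
With $T=A/\sqrt\eps$ we get $\limsup(\lambda-\lambda(\eps))/\sqrt\eps\le CA$, and $A>0$ is arbitrary.
\end{proof}

\section{The resonant case}

In this section the environment is aperiodic. A \emph{pattern} is an a.s.\ non-empty, locally finite random set $S\subset\R$, possibly with marks, such that for each $t$ we have $S\circ\theta_t=S-t$ a.s., and the marked set $S\cap(-\infty,t]$ is $\Fc_t$-measurable. By recurrence it is unbounded in both directions. Its translate $S+s$, $s>0$, is a pattern which is known $s$ units of time in advance. Patterns with large gaps are constructed in Lemma \ref{markers} of the appendix.

\subsection{Adapted clocks}

A \emph{clock} is a pattern $S$ whose gaps are at least some constant $w>0$, with marks $\Delta(T)\in D$ such that $T+\Delta(T)\in S$ for all $T\in S$.

The next result is an adapted version of Rudolph's theorem \cite{Ru}; see also \cite{Kr}. As in \cite{Ru,Sl}, we move points by summable corrections, using long gaps to make fine ones. Here the corrections must depend only on the past.

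\begin{Proposition}\label{rudolph}
Let $\Delta_1,\Delta_2>0$ have an irrational ratio. Every aperiodic environment carries a pattern whose gaps belong to $\{\Delta_1,\Delta_2\}$, each gap being known at its left endpoint.
\end{Proposition}
\begin{proof}
Let $\Gamma:=\{n_1\Delta_1+n_2\Delta_2:n_1,n_2\in\Z_+\}$. Choose integers $2\le N_1<N_2<\cdots$ such that $\Gamma$ meets $[y,y+2^{-m}]$ whenever $y\ge N_m-1$. Put $N:=N_1$.

Take the marked pattern of Lemma \ref{markers}-ii), translated so as to be known $2N$ in advance. Between consecutive points $T<T'$, where $T$ has mark $\ell$, insert those points $T+\ell+nN$, $n\ge0$, which are at most $T'-N$. We obtain a pattern $(T_k)_{k\in\Z}$. Its gaps $y_k:=T_{k+1}-T_k$ are at least $N$, are unbounded as $k\to-\infty$, and $y_k$ is known at time $T_k$.

Let $m_k:=\max\{m:N_m\le y_k\}$. We define digits $x_k^n\in[0,2^{-n}]$, $n\ge1$, by
\[
x^n_{k+1}:=\begin{cases}
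0&\text{if }n<m_k,\\
\min\big\{x\ge0:\ y_k+x-\sum_{j\le n}x^j_k\in\Gamma\big\}&\text{if }n=m_k,\\
x^n_k&\text{if }n>m_k .
\end{cases}
\]
The minimum is at most $2^{-n}$, by the choice of $N_n$. The first $n$ digits evolve autonomously, and they are reset to $0$ whenever $m_k>n$. This happens infinitely often in the past. So the recursion has a unique solution indexed by $\Z$, and $x_k:=\sum_nx^n_k\in[0,1]$ is a fixed function of $(y_{k-1},y_{k-2},\dots)$.

Put $T'_k:=T_k+x_k$. Then $T'_{k+1}-T'_k=y_k+x_{k+1}-x_k$ is a positive element $n_1\Delta_1+n_2\Delta_2$ of $\Gamma$, and it is known at time $T_k\le T'_k$. Subdivide $[T'_k,T'_{k+1}]$ into $n_1$ intervals of length $\Delta_1$, followed by $n_2$ intervals of length $\Delta_2$.
\end{proof}

\begin{Proposition}\label{clock}
If $D$ is resonant, there is a clock. Its points can be given adapted stationary colours $c(T)$ in a finite set, so that $\Delta(T)=\Delta_{c(T)}$ depends only on the colour, and distinct points of the same colour are at least $4\bD$ apart.
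\end{Proposition}
\begin{proof}
If $D$ does not generate a discrete group, two of its elements have an irrational ratio, and Proposition \ref{rudolph} gives a clock.

Otherwise $D$ generates $d\Z$, and there is an eigenfunction $\phi\circ\theta_t=e^{2\pi int/d}\phi$ with $n\ge1$ and $|\phi|=1$. The number $\E|\phi-\E_t\phi|$ does not depend on $t$ and tends to $0$ as $t\to\infty$. So $\phi$ is $\Fc_t$-measurable for every $t$. Then $S:=\{t:e^{2\pi int/d}\phi=1\}$, with any constant mark in $D$, is a clock.

To colour $S$, choose an integer $q\ge4\bD/w$ and a pattern $\Pi$ with gaps larger than $(2q+1)\bD$. The gaps of $S$ are at most $\bD$, so $\Pi$ cuts $S$ into blocks of at least $2q$ points. Number the points of each block $n=0,1,\dots$ from the left. Give the point $n$ the label $n$ if $n<q$, and the label $q+(n\bmod q)$ otherwise. Any $q$ consecutive points of $S$ have distinct labels. Let the colour of $T$ be its label together with $\Delta(T)$.
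\end{proof}

\subsection{Two counterexamples}

Let $D$ be resonant and fix a coloured clock. We keep only the colours which occur, so that $w\le\Delta_c\le\bD$. The \emph{tile} of $T\in S$ is $[T,T+\Delta(T)]$, and $F_c$ is the union of the tiles of colour $c$.

Take also the intervals $[T,T+\ell]$ of Lemma \ref{markers}-ii), with $N\ge2\bD$, and call them \emph{episodes}. After a translation, the clock, the colours and the episodes are known $2\bD$ in advance. Set
\[
\gamma:=\frac1{100\bD},\qquad\Lambda:=4\gamma+\frac{100}w .
\]
We will choose integers $\ell_j\ge N$ with $\ell_{j+1}\ge4\ell_j$, and numbers $\Lambda\ge g_1\ge g_2\ge\dots>0$. Put $\eta_j:=2\bD/(\Lambda\ell_j)$, and take $\ell_1$ so large that $1/\ell_1\le\gamma$ and $\eta_1\le w/8$. An episode of length $\ell_j$ has \emph{type} $j$; episodes of other lengths are discarded. Let $g(0):=0$, $g:=g_j$ on $(\eta_{j+1},\eta_j]$, and $g:=\Lambda$ on $(\eta_1,\infty)$.

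\medskip\noindent\textbf{Model 1.} The modes are $0$, and $P_c$, $Q_c$ for each colour $c$. The orders are
\[
0\to P_c,\qquad P_c\to P_{c'},\qquad P_c\to Q_{c'},\qquad Q_c\to Q_{c'},\qquad Q_c\to0\qquad(c'\ne c).
\]
Orders from $0$ have delay $\bD$, and orders from $P_c$ or $Q_c$ have delay $\Delta_c$. The cost is $\gamma\Delta_e$, plus an \emph{exit fee} of $10$ for $Q_c\to0$. The rewards are $h^0:=0$ and
\begin{align*}
h_t^{Q_c}&:=\gamma-g(\operatorname{dist}(t,F_c)),\\
h_t^{P_c}&:=\begin{cases}\gamma+1/\ell_j&\text{if $t-\eta_j$ is in the tile of a point of colour $c$ lying in an episode of type $j$},\\ \gamma-\Lambda&\text{otherwise}.\end{cases}
\end{align*}
They are bounded, stationary and adapted. We call the terms $1/\ell_j$ the \emph{prize}, and the terms $g$ and $\Lambda$ the \emph{penalty}.

\medskip\noindent\textbf{Model 2.} Keep only the modes $Q_c$ and the orders between them, and take $g:=\Lambda$ on $(0,\infty)$.

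\medskip
A controller who follows the clock is never idle, and so cannot make up for any lateness. In Model 1, a rare prize can be won only by falling slightly behind the clock. The next lemma makes the first statement precise.

A \emph{visit} is a maximal interval $[s,s')$ spent in one mode $P_c$ or $Q_c$. Its \emph{idle time} is $s'-s-\Delta_c\ge0$, and its \emph{yield} is its running reward minus $\gamma\Delta_c$. A completed visit is \emph{good} if there is $T\in S$ of colour $c$, lying in an episode if the mode is $P_c$, such that
\[
|s-T|\le w/4,\qquad|s'-T-\Delta_c|\le w/4 .
\]
We then call $T$ its \emph{anchor} and $s-T$ its \emph{lag}. Other completed visits are \emph{bad}. A \emph{run} is a maximal sequence of good visits, each beginning when the previous one ends.

\begin{Lemma}\label{rigid}
The following holds pathwise in both models, for every strategy, with a constant $c_0>0$.
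\begin{enumerate}[i)]
\item The running reward over any subinterval $J$ of a visit is at most $0.04$. It is at most $-10-c_0|J|$ if $J$ is a bad visit or if $|J|\ge4\bD$.
\item Along a run, each lag equals the previous lag plus the previous idle time. The total yield of an initial part of a run is at most $0.005$, plus its prize, minus its penalty. The prize is at most $1.01$.
\end{enumerate}
\end{Lemma}
\begin{proof}
i) Let $F$ be the closed $w/8$-neighbourhood of the tiles of the possible anchors for the mode visited. Its components have length at most $2\bD$ and are at least $2\bD$ apart. The reward is at most $2\gamma$, and it equals $\gamma-\Lambda$ outside $F$. With $\mu:=|J\setminus F|$, we have $|J|\le2\bD+2\mu$. So the running reward is at most
\[
2\gamma|J|-\Lambda\mu\le0.04-100\mu/w .
\]
If $\mu\ge w/8$, this is at most $-10-16\mu/w\le-10-c_0|J|$. That applies when $|J|\ge4\bD$, and when $J$ is a completed visit which meets no component of $F$ or several. Suppose finally that a bad visit meets only the component of $T$. Since $s'-s\ge\Delta_c$, we must have $s<T-w/4$ or $s'>T+\Delta_c+w/4$. Again $\mu\ge w/8$.

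ii) Successive anchors $T,T'$ satisfy $|T'-T-\Delta(T)|\le w/2$. Both $T'$ and $T+\Delta(T)$ are in $S$, so they are equal. This gives the relation between the lags, and shows that the idle times of a run add up to at most $w/2$. The yield of a good visit is $\gamma$ times its idle time, plus its prize, minus its penalty, and $\gamma w/2\le0.005$.

In a run, the $P$-visits come first. Their anchors lie in a single episode, of type $j$ say, since episodes are more than $2\bD$ apart. The prize of a visit with anchor $T$ is at most $\Delta(T)/\ell_j$. So the total prize is at most $(\ell_j+\bD)/\ell_j\le1.01$.
\end{proof}

\begin{Proposition}\label{sqrt}
In Model 2 there is $c_1>0$ such that $\lambda-\lambda(\eps)\ge c_1\sqrt\eps$ for small $\eps$. Consequently its ergodic system has no solution.
\end{Proposition}
\begin{proof}
After a bounded time one can follow $T,\,T+\Delta(T),\dots$ with lag $0$, and each visit then yields $0$. So $\lambda\ge0$.

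A strategy for the delays $\Delta_c+\eps$ has the same rewards as a strategy for the delays $\Delta_c$ whose idle times are all at least $\eps$. Along a run its lags therefore increase by at least $\eps$ at each visit. A good visit with lag $x$ pays a penalty of at least $\Lambda|x|$. Hence, for small $\eps$, the first $n$ visits of a run yield at most
\[
0.005-\Lambda\eps(n^2-1)/4\le2-n\sqrt{\Lambda\eps},
\]
and they last at most $2n\bD$. Runs are separated by bad visits. By Lemma \ref{rigid}-i), we conclude that $R_t\le C-c_1\sqrt\eps\,t$ for all $t$. Thus $\lambda(\eps)\le-c_1\sqrt\eps$. The last assertion follows from Proposition \ref{sens}.
\end{proof}

\begin{Proposition}\label{osc}
The parameters $\ell_j,g_j$ can be chosen so that in Model 1 we have $\lambda=0$,
\[
\liminf_{r\downarrow0}V_r^0\le0.05,\qquad\limsup_{r\downarrow0}V^0_r\ge0.98,
\]
and $Y_0^{r,0}-Y_0^{r,Q_c}$ does not converge in probability.
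\end{Proposition}
\begin{proof}
\underline{Step 1}: upper bounds.

At time $t$, count as \emph{accidents} the completed bad visits, the exit fees paid, and the current visit if it has already lasted $4\bD$. If there are $n$ accidents, there are at most $n+1$ runs. Lemma \ref{rigid} gives
\begin{equation}\label{acc}
R_t\le1.02(n+1)+0.04-10n .
\end{equation}
So $R_t\le1.06$ always, and $R_t<0$ if $n\ge1$. Since one may rest in mode $0$, we get $\lambda=0$.

Start from mode $0$, and let $t_0$ be the first execution time. Suppose that no episode of type greater than $j$ meets $[-\bD,H+\bD]$. We claim that
\begin{equation}\label{window}
\{t\le H:R_t>0.05\}\subset[t_0,t_0+L_j],\qquad L_j:=\ell_j+6\bD+\frac{10\bD}{g_j\eta_j} .
\end{equation}
Indeed, let $t\le H$ and $R_t>0.05$. There is no accident, so the completed visits belong to one run. A good $P$-visit of type $i$ with lag less than $\eta_i/2$ pays a penalty of at least $\Lambda\eta_i/2=\bD/\ell_i$, which is at least its prize. If all completed $P$-visits were of this kind, we would have $R_t\le0.045$. So one of them has lag at least $\eta_i/2\ge\eta_j/2$, and the same is true of all the later visits of the run.

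Each completed $Q$-visit therefore pays at least $\int_0^{\eta_j/2}g\ge g_j\eta_j/4$. As $R_t>0$, there are at most $5/(g_j\eta_j)$ of them, each of length at most $2\bD$. The completed $P$-visits last at most $\ell_j+2\bD$ in total, and the current visit has lasted less than $4\bD$. This proves \eqref{window}.

Let $A_j(H)$ be the event that an interval of length at least $\ell_{j+1}$ of the marked pattern meets $[-\bD,H+\bD]$. By \eqref{acc}, \eqref{window} and Proposition \ref{disc},
\begin{equation}\label{up}
Y_0^{r,0}\le0.05+1.06\big(rL_j+e^{-rH}+\P(A_j(H)\,|\,\Fc_0)\big).
\end{equation}

\medskip\noindent\underline{Step 2}: a lower bound.

Rest in mode $0$ until the first episode $[T^*,T^*+\ell_j]$ of type $j$ with $T^*\ge2\bD$. Let $T$ be its first clock point. Follow the anchors $T,\,T+\Delta(T),\dots$ with constant lag $\eta_j$. Use the modes $P_c$ as long as the anchor lies in this episode, and the modes $Q_c$ forever after. This is admissible, because the patterns are known $2\bD$ in advance.

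The entry costs $0.01$. A prize of at least $(\ell_j-\bD)/\ell_j\ge0.99$ is collected before $\zeta_j:=T^*+\ell_j+2\bD$. The penalty rate never exceeds $g_j$. So $R_t\ge0.99\,\1_{[t\ge\zeta_j]}-0.01-g_jt$, and
\begin{equation}\label{low}
Y_0^{r,0}\ge0.99\,\E_0e^{-r\zeta_j}-0.01-g_j/r .
\end{equation}

\medskip\noindent\underline{Step 3}: choice of the parameters.

Suppose that $\ell_j$ has been chosen. It determines $\zeta_j$, which is a.s.\ finite. Choose, in this order:
\begin{enumerate}[i)]
\item $r_j\le1/j$ such that $\E e^{-r_j\zeta_j}\ge1-1/j$;
\item $g_j\le\min(g_{j-1},r_j/j)$, where $g_0:=\Lambda$;
\item $r_j':=1/(jL_j)$ and $H_j:=j/r'_j$;
\item $\ell_{j+1}\ge4\ell_j$ such that $\P(A_j(H_j))\le1/j$.
\end{enumerate}
The last choice is possible because only finitely many of the marked intervals meet a bounded set. By \eqref{up} and \eqref{low},
\[
Y_0^{r_j,0}\ge0.98-o(1),\qquad Y_0^{r'_j,0}\le0.05+o(1),
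\]
where the error terms tend to $0$ in $L^1$. Taking expectations gives the claim on $V^0_r$.

Finally, start from $Q_c$. No prize can be collected without an accident, so $R_t\le0.05$. The event that a point of colour $c$ lies in $[0,0.01/\Lambda]$ belongs to $\Fc_0$ and has positive probability. On this event one can wait for that point and then follow the clock exactly, so that $R_t\ge-0.01$. There we have $-0.01\le Y_0^{r,Q_c}\le0.05$ for all $r$, and the last claim follows.
\end{proof}

\subsection{The characterization}

We can now state the main result of the paper.

\begin{Theorem}\label{main}
Let the environment be aperiodic and let $D\subset(0,\infty)$ be finite and non-empty. The following are equivalent, where ``every model'' means every model with delays in $D$.
\begin{enumerate}[(a)]
\item $D$ generates a discrete group $d\Z$, and $\theta_d$ is ergodic.
\item For every model, the ergodic system has a solution in the sense of Definition \ref{system}.
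\item For every model and every mode $i$, $V^i_r-\lambda/r$ converges as $r\downarrow0$.
\item For every model and all modes $i,j$, $Y_0^{r,i}-Y^{r,j}_0$ converges in probability as $r\downarrow0$.
\item For every model, $\lambda-\lambda(\eps)=o(\sqrt\eps)$ as $\eps\downarrow0$.
\end{enumerate}
In the Brownian environment, they hold if and only if all the ratios of the delays are rational.
\end{Theorem}
\begin{proof}
By Theorem \ref{positive}, (a) implies (b), (c) and (d). By Proposition \ref{sens}, (b) implies (e). If (a) fails, Proposition \ref{clock} gives a coloured clock. Then (b) and (e) fail by Proposition \ref{sqrt}, while (c) and (d) fail by Proposition \ref{osc}. The last assertion holds because the Wiener shift is mixing.
\end{proof}

\begin{Remark}
The counterexamples can be put in the additive form of \cite{DHHZ}, with constant $L$, a periodic reward, and a delay depending on the impulse. Identify the modes with the basis vectors $v_i$ of $\Z^I$, taken modulo $3$, and the order $e$ with the impulse $v_{e^+}-v_{e^-}$. Give all other reachable points the reward $-\Lambda'$.

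An impulse used in the wrong mode leads to one of these new points, where the system stays for a time at least $\min D$. Suppose that such an impulse is ordered at time $\tau$ in mode $i$, and that the system returns to a mode $j$ at time $\sigma\le\infty$. By waiting and Proposition \ref{bounds},
\[
Y^{r,i}_\tau\ge\E_\tau\Big[e^{-r(\sigma-\tau)}Y^{r,j}_\sigma-C-C\int_\tau^\sigma e^{-r(s-\tau)}ds\Big].
\]
So for large $\Lambda'$ such excursions are never profitable, uniformly in $r\le1$ and in the added delay $\eps\le1$. The values at the original modes and the gains are therefore unchanged. Adding a constant makes the reward non-negative.
\end{Remark}

\section{Appendix}

\noindent\underline{\bf Part (I)}: \textbf{Regular processes and Snell envelopes.}
\medskip

The following facts can be found in \cite{DM,EK}. We denote by ${}^pX$ the predictable projection of $X$.
\begin{enumerate}[i)]
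\item The optional projection of a bounded c\`adl\`ag process is c\`adl\`ag. A c\`adl\`ag adapted process $X$ of class (D) is regular if and only if ${}^pX=X_-$. A supermartingale of class (D) is regular if and only if the increasing process in its Doob--Meyer decomposition is continuous.
\item Let $X$ be c\`adl\`ag, adapted and of class (D) on $[0,T]$, $T\le\infty$. Let $SN(X)=M-K$ be its Snell envelope. The continuous part of $K$ is carried by $[SN(X)=X]$, and the jumps of $K$ are $(X_--{}^pSN(X))^+$. In particular $K$ is continuous if $X$ is a maximum of finitely many regular processes, continuous at infinity when $T=\infty$. Conversely, let a supermartingale $M-K\ge X$ of class (D) be equal to $X$ at $T$, with $K$ continuous and carried by the contact set. Then it is $SN(X)$.
\item The map $SN$ is $1$-Lipschitz for the norm $\sup_{\sigma\le T}\E|X_\sigma|$.
\item If $K$ is continuous, adapted and non-decreasing, with $K_0=0$ and $\E_\sigma K(\sigma,T]\le c$ for all $\sigma\le T$, then $\E K_T^2\le2c^2$.
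\end{enumerate}

\noindent\underline{\bf Part (II)}: \textbf{Adapted markers.}

\begin{Lemma}\label{markers}
Let the environment be aperiodic.
\begin{enumerate}[i)]
\item For every $R>0$ there is a pattern whose gaps exceed $R$.
\item For every integer $N\ge1$ there is a pattern with integer marks $\ell\ge N$, such that the intervals $[T,T+\ell]$ are more than $N$ apart and every mark $\ell\ge N$ has positive intensity.
\end{enumerate}
\end{Lemma}
\begin{proof}
i) By Ambrose's representation \cite{Am} and Rokhlin's lemma, there is a stationary point process $\Pi^0$, not necessarily adapted, with gaps larger than $R+3$ and intensity $\mu>0$. Let $A$ be the event that $\Pi^0$ meets $(-1,0]$. Choose $s\ge0$ and $A'\in\Fc_s$ with $\P(A\triangle A')<\mu/4$. The process
\[
\chi_t:=\int_{t-s-1}^{t-s}\1_{A'}\circ\theta_v\,dv
\]
is continuous, adapted and stationary. Put
\[
\Pi:=\{t:\ \chi_t=1/2\text{ and }\chi<1/2\text{ on }[t-R,t)\}.
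\]
This set is adapted and its gaps exceed $R$.

The windows $[T-R-1,T+1]$, $T\in\Pi^0$, are disjoint. So with positive probability the integral of $\1_{A\triangle A'}\circ\theta_v$ over one of them is less than $1/4$. Then $\chi_{s+\cdot}$ is less than $1/4$ on $[T-R,T]$ and greater than $3/4$ at $T+1$, so $\Pi$ is non-empty. By ergodicity, $\Pi$ is a.s.\ non-empty.

ii) We choose patterns $\Pi_\ell$, $\ell\ge N$, by induction, with gaps larger than some $R_\ell$. Put $B_\ell:=\Pi_\ell+[0,\ell+N]$, and let $\mu_\ell$ be the intensity of $\Pi_\ell\setminus\bigcup_{j<\ell}B_j$. Take $R_\ell$ so large that
\[
\frac{\ell+N+1}{R_\ell}\le2^{-\ell-1}\min\{1,\mu_N,\dots,\mu_{\ell-1}\}.
\]
The set $\bigcup_{j<\ell}B_j$ has density at most $1/2$. By Fubini's theorem we may therefore replace $\Pi_\ell$ by a translate $\Pi_\ell+s$, $s\ge0$, for which $\mu_\ell>0$.

Keep a point $T\in\Pi_\ell$, with mark $\ell$, if it lies in no $B_j$ with $j\neq\ell$. This rule is adapted, and it gives the required separation. The points of $\Pi_\ell$ lying in $B_j$, $j>\ell$, have intensity at most $(j+N+1)/R_j\le2^{-j-1}\mu_\ell$. So the mark $\ell$ has intensity at least $\mu_\ell/2$.
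\end{proof}

\end{document}
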